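# Head Projection from Sublinearly Many Samples in Graph Sparsity Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic methods for graph-structured sparsity estimate all $p$ coordinates of a gradient and then apply a head projection, which finds a small subgraph carrying much of its norm. For supports of size $s$, their cost in noisy partial derivatives scales as $sp$. We show that the head projection of an arbitrary vector can be approximated without estimating the vector. Up to logarithms, the cost scales as a graph parameter $W$, which is $\Theta(gp+s^2)$ for $g$ components on a planar grid. The model is relaxed by a polylogarithmic factor. This gives a graph-sparse optimization method that works at every condition number and does not assume that the data follow the model. At a fixed condition number, its query complexity is optimal up to logarithms on every weighted graph. We also prove that nearly exact projection can require almost $sp$ queries when $W=p$, and that the theorem fails for general structured sparsity models.

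## I. Introduction

In outbreak detection, imaging and gene selection, the relevant variables tend to form a few connected pieces of a known graph. The weighted graph model of Hegde, Indyk and Schmidt [2] expresses this through a family $\mathbb M$ of supports. It leads to the problem

$$\min_{\operatorname{supp}(x)\in\mathbb M}F(x),\qquad F(x)=\mathbb E_\xi f_\xi(x),\tag{1}$$

which includes finite sums $F=\frac1n\sum_i f_i$.

Projection onto $\mathbb M$ is NP-hard, so algorithms use approximate head and tail projections [2, 3]. Zhou, Chen and Ying [4] applied these to stochastic gradients. Fox, Hernandez and Tong [1] added the variance reduction of SVRG [5] and SCSG [6], in order to touch less data. Their step-size range requires a condition number below $16/15$, and their bound retains an additive error. All of these methods evaluate every coordinate of each gradient before the graph is consulted. We ask how much of that work the graph makes unnecessary.

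Two lines of earlier work are closest. Regression with limited attribute observation [7, 8] reads only part of each example but uses no graph. In the worst case, the method of Murata and Suzuki [8] reads $\tilde O(ps^2+ps\sigma^2/\varepsilon)$ entries. Structured adaptive sensing [9, 10, 11] finds one nonzero entry and then searches near it. It treats signals that vanish outside one structured support.

A gradient need not vanish anywhere. It may have large entries all over the graph, of which only a few lie on a cheap tree. Recognizing these few calls for a test at each of $\log s$ distance scales, each using the tests at the scale below. A constant-factor overhead per scale would cost a power of $s$. Our main tool is a recursive test whose overhead per level is $1+O(1/\log p)$.

**Our main contributions** are as follows.

- We compute a head projection of any vector, on any weighted graph, from $\tilde O(W(1+\sigma^2/\tau))$ noisy entries (Theorem 2). Here $\sigma^2$ is the noise variance and $\tau$ is the squared norm sought.
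- At any fixed condition number, we match the optimal value of (1) to within $\varepsilon$ in a relaxed model, with work $\tilde O(W(1+\sigma^2/\varepsilon))$. A variance-reduced version converges linearly with no error floor (Theorem 3). The term $W\sigma^2/\varepsilon$ is necessary on every graph (Theorem 4).
- We show that both the approximation and the graph are needed (Theorem 5). Approximate projections, which were introduced to avoid NP-hardness, can therefore also save a polynomial factor in samples.

Several ingredients are borrowed. Random tree embeddings come from [12, 13]. Our random batch sizes follow Levin's work-investment strategy [15] and echo the geometric loop length of SCSG. The loop in our test is a Bernoulli race [16]. Charging recursive work to acceptance appears in the matching-size estimator of Kapralov et al. [17]. The outer method is forward greedy selection [18, 19], and Theorem 4 adapts a standard adaptive-sensing argument [20].

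## II. Preliminaries

**Notations.** The norm is Euclidean, and $z_S$ is $z$ with the entries outside $S$ set to zero. A weight function applied to a set means the sum over that set. The symbol $\tilde O$ hides powers of the logarithms of $p$ and $1/\delta$, and in Theorem 3 also of $\kappa$ and $\Delta_0/\varepsilon$.

**Definition 1** (Weighted graph model [2]). Let $G=(V,E)$ have $V=[p]$ and edge weights $w\ge0$. Let $1\le g\le s\le p$ and $C>0$. A set belongs to $\mathbb M$ if it lies in a forest of $G$ with at most $s$ vertices, at most $g$ components and weight at most $C$. The family $\mathbb M_\Lambda$ consists of the unions of at most $\Lambda$ members of $\mathbb M$.

We assume that some member has $s$ elements. Otherwise $s$ can be lowered without changing $\mathbb M$.

**Definition 2** (Sampling width).
$$W=\max\{k|R|:\ R\subseteq V,\ 1\le k\le|R|,\ \text{every $k$-subset of $R$ is in }\mathbb M\}.$$

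Thus $W$ measures the largest unstructured sparse problem inside the model, and $\max(gp,s^2)\le W\le sp$. The algorithms do not need to know $W$.

**Definition 3** (Sampled vector). A vector $z\in\mathbb R^p$ is *sampled with variance* $\sigma^2$ if there are i.i.d. vectors $\zeta^1,\zeta^2,\dots$ with mean $z$ and $\operatorname{Var}\zeta^i_v\le\sigma^2$ for all $v$. A *query* reveals one entry $\zeta^i_v$. The entries of one sample may be dependent.

For (1), a query is one partial derivative $\partial_vf_\xi(x)$. *Work* counts queries and arithmetic operations, plus $|\operatorname{supp}x|$ for each pair $(\xi,x)$ used. For $f_i(x)=\ell_i(\langle a_i,x\rangle)$, work bounds the number of entries of the data matrix that are read.

Fix any $x^*$ with support in $\mathbb M$, for example a minimizer of (1), and put $F^*=F(x^*)$. Nothing is assumed about $\nabla F(x^*)$. The following conditions are imposed on vectors $x,y$ with supports in $\mathbb M_\Lambda$, where $\Lambda$ is given in Theorem 3.

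**Assumption 1** (RSC/RSS). With $\kappa=\beta/\alpha$,
$$\tfrac\alpha2\|x-y\|^2\le F(x)-F(y)-\langle\nabla F(y),x-y\rangle\le\tfrac\beta2\|x-y\|^2 .$$

**Assumption 2** (Coordinate variance). One of the following holds for all $v$.

- (I) $\operatorname{Var}\partial_vf_\xi(x)\le\sigma^2+\nu\max(F(x)-F^*,0)$.
- (II) $F$ is a finite sum, and $\operatorname{Var}(\partial_vf_\xi(x)-\partial_vf_\xi(y))\le L^2\|x-y\|^2$.

For example, let $|a_{iv}|\le1$ and let $\ell_i\ge0$ have a 1-Lipschitz derivative. Then $(\ell_i')^2\le2\ell_i$, so (I) holds with $\nu=2$ and any $\sigma^2\ge2F^*$. Condition (II) holds with $L^2$ equal to the largest eigenvalue of $\frac1n\sum_ia_ia_i^\top$ restricted to supports in $\mathbb M_{2\Lambda}$.

We use two known tools.

**Fact 1** ([14, Theorem 1 and Lemma 2.1]). Take a graph with $N\ge2$ vertices, positive edge lengths and shortest-path metric $d$, and let $r>0$. In expected nearly linear time one can sample a partition into parts of $d$-diameter at most $r$ that separates each pair $u,v$ with probability at most $16\,d(u,v)\ln N/r$.

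**Fact 2** (Median of means). Take $\lambda$ independent averages, each of at least $4\sigma^2/a^2$ i.i.d. variables of variance at most $\sigma^2$. By the Chebyshev and Hoeffding inequalities, their median misses the mean by more than $a$ with probability at most $e^{-\lambda/8}$.

## III. Methods

We describe the projection routine SampledHead and then the optimizer GraphSub.

### A. SampledHead

The input is a sampled vector $z$, a target $\tau>0$ and a failure probability $\delta$. The routine has four components.

**1) Tree.** Give edge $e$ length $1/s+w(e)/C$. Join one extra vertex to all of $V$ by edges of length $1/(2g)$, and let $d$ be the resulting metric on $V$. Distances between distinct vertices lie in $[1/s,1/g]$. Set

$$J=\lfloor\log_2s\rfloor+1,\quad \Gamma=6400J\ln(p+1),\quad h=\lceil\log_2(\Gamma p)\rceil,\quad K=8h .$$

Apply Fact 1 with $r=2^{-1},\dots,2^{-J}$. The root of the tree is $V$. The nodes at depth $j$ are the parts of the common refinement of the first $j$ partitions, restricted to $V$. They have diameter at most $2^{-j}$, so the leaves, at depth $J$, are singletons.

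A node $Q$ at depth $j$ has *price* $\theta(Q)=2^{-j}/\Gamma$. Its *rank* $\rho(Q)\ge1$ is the integer satisfying

$$K^{\rho(Q)-1}<|Q|/\theta(Q)\le K^{\rho(Q)}.\tag{2}$$

Note that $\rho(V)\le h$ and $J+2\le h$. The tree *fits* $S$ if the nodes meeting $S$ have total price at most $1/16$.

**2) Flip$(v)$.** Let $\lambda=\lceil8\ln(2ph/\delta)\rceil$ and $B_i=\lceil2^{i+6}(1+\sigma^2/\tau)\rceil$. Draw $i\in\{0,\dots,J+1\}$ with $\Pr(i\ge t)=2^{-t}$ for $0\le t\le J+1$. Compute the median $\hat z_{v,i}$ of $\lambda$ means of size $B_i$, using entry $v$ of the first $\lambda B_i$ samples. Return 1 if $|\hat z_{v,i}|\ge\frac34\sqrt{2^{-i}\tau}$, and 0 otherwise.

All flips use the same samples. Conditional on these samples, the flips are independent coins. We write $\pi_v$ for their success probabilities.

**3) Coin$(Q,k)$, for $0\le k<h$.**

- If $\rho(Q)>k$ and $Q=\{v\}$ is a leaf, return Flip$(v)$.
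- If $\rho(Q)>k$ and $Q$ is not a leaf, choose a child $D$ with probability $|D|/|Q|$ and return Coin$(D,k)$.
- If $\rho(Q)\le k$, call Coin$(Q,k-1)$ and return 0 if it fails. Otherwise repeat the following round. With probability $1/(1+K^k)$, return 0. If not, call Coin$(Q,k-1)$ and return 1 if it succeeds.

In the last case a success counts only if a second one follows soon enough. This suppresses regions whose entries cannot pay the price of reaching them.

**4) Test$(Q)$.** Call Coin$(Q,\rho(Q)-1)$ at most $4\lambda K^{\rho(Q)+3}$ times. Stop and pass as soon as there are $3\lambda$ successes. Otherwise fail.

**Algorithm 1: SampledHead**

1. Set $U=\emptyset$ and $\mathcal F=\{\text{root}\}$.
2. While $\mathcal F\neq\emptyset$:
   - For each $Q\in\mathcal F$, let $\mathrm{Op}(Q)$ consist of $Q$ and all nodes reached from it by a downward path of nodes of rank at least $\rho(Q)$. Add the depth-$J$ singletons in $\mathrm{Op}(Q)$ to $U$.
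   - Let $\mathrm{Ch}(Q)$ be the children of nodes of $\mathrm{Op}(Q)$ that have rank less than $\rho(Q)$. Run Test on each of them.
   - Form the new $\mathcal F$ by taking passing nodes in any order, until their total price reaches $K^4/4$ or none remain.
3. Return $U$.

### B. GraphSub

Each outer loop halves a bound $\Delta$ on $F(x)-F^*$. Each inner step enlarges the active set $A$ and moves along the gradient on $A$. The two options correspond to the two parts of Assumption 2.

**Algorithm 2: GraphSub**

1. Input: $\Delta_0\ge F(0)-F^*$, $0<\varepsilon<\Delta_0$, $\delta$, and the constants in the assumptions.
2. Draw $\lceil\log_2(2/\delta)\rceil$ independent trees. Set $x=0$, $A=\emptyset$, $\mathcal J=\lceil\log_2(\Delta_0/\varepsilon)\rceil$ and $T=\lceil512\kappa\rceil$.
3. For $j=0,\dots,\mathcal J-1$:
   - Set $\Delta=2^{-j}\Delta_0$, $\tau=\alpha\Delta/4$ and $\tilde x=x$.
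   - (Option I) Use samples $\nabla f_\xi(x)$ and $\sigma_j^2=\sigma^2+\nu\Delta$.
   - (Option II) Compute $\nabla F(\tilde x)$. Use samples $\nabla f_\xi(x)-\nabla f_\xi(\tilde x)+\nabla F(\tilde x)$ and $\sigma_j^2=5000L^2\Delta/\alpha$.
   - Repeat $T$ times, with fresh samples:
     - Run SampledHead with parameters $\tau,\sigma_j^2$ on each tree, and add the outputs to $A$.
     - By Fact 2, compute $\gamma$ supported on $A$ with $\|\gamma-\nabla F(x)_A\|^2\le\tau/128$.
     - Set $x\leftarrow x-\gamma/\beta$. If $\|x-\tilde x\|^2>5000\Delta/\alpha$, return $x$.
4. Return $x$.

The subroutine calls share a total failure probability of $\delta/2$ equally.

## IV. Theoretical Analysis

The key lemma describes the recursive coin for arbitrary values $\pi_v\in[0,1]$. Let $b_k(Q)$ be the success probability of Coin$(Q,k)$, and let $m_k(Q)=|Q|b_k(Q)$. For $\rho=\rho(Q)\le h$, put

$$m(Q)=m_{\rho-1}(Q),\qquad t(Q)=K^{\rho}\,b_{\rho-1}(Q).$$

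**Lemma 1.** For every node $Q$ and $0\le k<h$:

(a) Coin$(Q,k)$ makes at most $(1+1/h)^k\,(1+K^{k+1}b_k(Q))$ flips in expectation.

(b) For every $S\subseteq V$, we have $m_k(Q)\ge\pi(S\cap Q)-2\sum_D\theta(D)$. The sum is over the nodes $D$ at or below $Q$ that meet $S$.

(c) If $k\ge\rho(Q)$, then $m_k(Q)\le m(Q)$. If also $t(Q)\le K^{-3}$, then $K^{k+1}b_k(Q)\le K^{-5}$.

Part (a) says that almost all extra work is paid for by successes. Part (b) says that sets on cheap trees survive. Part (c) says that sparse regions contribute very little.

**Theorem 2** (Main Theorem). Fix a weighted graph model and $S\in\mathbb M$. The tree is built in expected time $\tilde O(p+|E|)$ and fits $S$ with probability at least $1/2$. For every outcome of the tree and every $z\in\mathbb R^p$ sampled with variance $\sigma^2$, SampledHead has the following properties.

1. It returns $U\in\mathbb M_{\Lambda_0}$, where $\Lambda_0=\lceil9\Gamma K^7\rceil=O(\log^9p)$.
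2. Its expected time and number of queries are $\tilde O(W(1+\sigma^2/\tau))$. It touches $\tilde O(s(1+\sigma^2/\tau))$ samples.
3. If the tree fits $S$ and $\|z_S\|^2\ge\tau$, then $\|z_U\|^2\ge\tau/64$ with probability at least $1-\delta$.

The entries of $z$ outside $S$ are unrestricted, so the theorem applies to any gradient.

**Theorem 3.** Let Assumptions 1 and 2 hold with $\Lambda=\mathcal JT\lceil\log_2(2/\delta)\rceil\Lambda_0=\tilde O(\kappa)$. GraphSub returns $x$ with support in $\mathbb M_\Lambda$, and $F(x)\le F^*+\varepsilon$ with probability at least $1-\delta$. Apart from $\tilde O(p+|E|)$ data-independent preprocessing, its expected work is

$$\text{(I)}\qquad\tilde O\Big((\kappa W+\kappa^3s^2)\Big(1+\frac\nu\alpha+\frac{\sigma^2}{\alpha\varepsilon}\Big)\Big),$$

$$\text{(II)}\qquad O(np\,\mathcal J)+\tilde O\Big((\kappa W+\kappa^3s^2)\Big(1+\frac{L^2}{\alpha^2}\Big)\Big).$$

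**Corollary 3.1.** On a $D$-dimensional grid with unit weights and $C\ge s$,

$$W=\Theta(gp+s^2)\ \ (D\le2),\qquad W=O_D\big(gp+p^{\frac{D-2}{D-1}}s^{\frac D{D-1}}\big)\ \ (D\ge3).$$

For constant $\alpha,\beta,\nu$, Option I on a planar grid therefore has work $\tilde O((gp+s^2)(1+\sigma^2/\varepsilon))$.

The next theorem shows that Option I is optimal up to logarithms when $\varepsilon\le\sigma^2$ and $\alpha,\beta,\nu$ are constant.

**Theorem 4.** Fix any weighted graph model. Let $f_\xi(x)=\frac12\|x-z-\sigma\xi\|^2$, with $\xi\sim N(0,I)$ and $\operatorname{supp}z\in\mathbb M$, so that $\alpha=\beta=1$ and $\nu=0$. Suppose that for every such $z$ an algorithm returns some $x\in\mathbb R^p$ with $F(x)\le F(z)+\varepsilon$, with probability at least $0.9$. Then it makes $\Omega(W\sigma^2/\varepsilon)$ expected queries for some $z$. If it evaluates whole stochastic gradients, it makes $\Omega(sp\,\sigma^2/\varepsilon)$.

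Finally, we consider projections that return a single support. Call an algorithm *$c$-accurate* if, whenever $\sigma=1$ and $\max_{S\in\mathbb M}\|z_S\|^2\ge1$, it returns one $S\in\mathbb M$ with $\|z_S\|^2\ge c$ with probability at least $0.9$.

Theorem 2 gives $c=1/\operatorname{polylog}p$ with $\tilde O(W)$ queries on every graph. Indeed, its proof exhibits $U$ as an explicit union of members of $\mathbb M$. It suffices to use a constant number of trees, estimate $z_U$ by Fact 2, and keep the best member.

**Theorem 5.**

(a) For every integer $j\ge2$ and infinitely many $s$, there is a unit-weight graph model with $g=1$, $p=s^{O(j^2)}$ and $W=p$ on which every $(1-\frac1{4j})$-accurate algorithm needs $\Omega_j(p\,s^{1-1/j})$ expected queries.

(b) Let $q,s$ be powers of two with $8\le q\le\sqrt s$. There is a family of supports of size at most $s$, closed under subsets, with $W=p=s^2q$, on which every $(7/q)$-accurate algorithm needs $\Omega(ps/(q^2\log s))$ expected queries.

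Taking $q$ polylogarithmic in (b) shows that Theorem 2 does not extend to general support families. All proofs are in the appendices.

## V. Examples

We report no experiments. Instead we evaluate the bounds on the two kinds of graph used in [1].

**Grids.** Take $g=1$ and $s=\sqrt p$ on a planar grid, with $\alpha,\beta,\nu$ and $\sigma^2/\varepsilon$ constant. GraphSub uses $\tilde O(p)$ work, while every whole-gradient method needs $\Omega(p^{3/2})$ in the worst case. For a linear predictor with $n\ge s$ examples and $\varepsilon=\sigma^2s/n$, it reads $\tilde O(n\sqrt p)$ of the $np$ data entries.

**Networks of small diameter.** In a connected unit-weight graph with $C\ge s$, any $\lfloor s/\operatorname{diam}G\rfloor$ vertices form a member of $\mathbb M$. Hence $W\ge p\lfloor s/\operatorname{diam}G\rfloor$. On a small-world interaction network, no algorithm can improve on $sp$ in the worst case by much more than the diameter.

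## VI. Conclusion

The head projection of an arbitrary vector can be approximated at a cost governed by $W$. For fixed conditioning and $\varepsilon\le\sigma^2$, this determines the query complexity of relaxed graph-sparse optimization on every graph, up to logarithms.

The logarithmic powers are large, and the relaxation enlarges the number of components as well as the support size. We do not claim that the dependence on $\kappa$ is optimal. It remains open whether $\tilde O(W)$ queries allow a constant-factor relaxation.

## Appendix A. Parameters Table

| Notation | Meaning |
|---|---|
| $s,g,C$ | Size, component and weight budgets |
| $W$ | Sampling width |
| $J,\Gamma$ | Tree depth and price normalization |
| $h,K$ | Number of coin levels and their ratio, both $O(\log p)$ |
| $\theta(Q),\rho(Q)$ | Price and rank of a node |
| $\pi_v,b_k(Q)$ | Success probabilities of Flip and Coin |
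| $\mathcal J,T$ | Numbers of outer and inner loops |

## Appendix B. Proof

### Proof of Lemma 1

If $\rho(Q)>k$, then

$$m_k(Q)=\pi_v\ \text{ for a leaf }\{v\},\qquad m_k(Q)=\sum_{D\text{ child of }Q}m_k(D)\ \text{ otherwise}.\tag{3}$$

If $\rho(Q)\le k$, write $a=b_{k-1}(Q)$ and $t=K^ka$. A round of the loop returns 0 with probability $1/(1+K^k)$ and returns 1 with probability $t/(1+K^k)$. The loop therefore succeeds with probability $t/(1+t)$, and it makes $K^k/(1+t)$ calls in expectation. It is entered with probability $a$. So the expected total number of calls to Coin$(Q,k-1)$ is $1+t/(1+t)$, and

$$b_k(Q)=\frac{at}{1+t}\in[a-K^{-k},\,a],\qquad K^{k+1}b_k(Q)=\frac{Kt^2}{1+t}.\tag{4}$$

(a) Use induction on $k$ and then on the height of $Q$. When $\rho(Q)>k$, the bound is immediate for a leaf and otherwise follows by averaging over the children.

When $\rho(Q)\le k$, the decision to make a call is independent of that call's own randomness. Wald's identity bounds the expected number of flips by

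$$\Big(1+\frac t{1+t}\Big)(1+1/h)^{k-1}(1+t)=(1+1/h)^{k-1}(1+2t).$$

If $t\le1/(2h)$, then $2t\le1/h$. If $t>1/(2h)$, then $Kt/(1+t)\ge8h/(2h+1)\ge2$, so $2t\le Kt^2/(1+t)$. In both cases

$$1+2t\le\Big(1+\frac1h\Big)\Big(1+\frac{Kt^2}{1+t}\Big),$$

and (4) completes the induction.

(b) Use induction on the height, for all $k$ at once. The claim is trivial if $Q$ misses $S$. Otherwise let $k'=\min(k,\rho(Q)-1)$. By (4) and (2),

$$m_k(Q)\ge m_{k'}(Q)-|Q|\sum_{i\ge\rho(Q)}K^{-i}\ge m_{k'}(Q)-2\theta(Q).$$

Now apply (3) and the induction hypothesis.

(c) The first claim follows from $b_k\le b_{k-1}$ in (4). For the second, put $t_k=K^{k+1}b_k(Q)$. Then $t_{\rho(Q)-1}=t(Q)\le K^{-3}$, and $t_k\le Kt_{k-1}^2$ for $k\ge\rho(Q)$. Induction gives $t_k\le K^{-5}$. ∎

### Two auxiliary lemmas

**Lemma 6.**

(a) The tree fits a fixed $S\in\mathbb M$ with probability at least $1/2$.

(b) Let $\mathcal T$ be a nonempty set of nodes closed under taking ancestors, and let $\Theta=\Gamma\theta(\mathcal T)\ge1$. The depth-$J$ singletons of $\mathcal T$ are covered by at most $9\Theta$ members of $\mathbb M$, and

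$$\sum_{Q\in\mathcal T}|Q|/\theta(Q)\le72\,\Gamma h\,\Theta\,W.$$

*Proof.* We first compare $\mathbb M$ with walks in the metric $d$.

Every $S\in\mathbb M$ is visited by a walk of length at most 5. Its forest has length at most 2. Traverse each edge twice, and pay at most $(g-1)/g$ to move between components.

Conversely, a set visited by a walk of length less than 1 is in $\mathbb M$. Realize each step as a path of $G$ or as a jump of length $1/g\ge1/s$. There are fewer than $s$ edges and jumps in total, there are fewer than $g$ jumps, and the edges have weight less than $C$. A spanning forest of the resulting subgraph satisfies Definition 1.

(a) The number of depth-$j$ nodes meeting $S$ is at most one plus the number of steps of its walk that are separated at that depth. By Fact 1, its expectation is at most

$$1+\sum_{i=1}^j80\cdot2^i\ln(p+1)\le1+160\cdot2^j\ln(p+1).$$

The expected total price is thus at most $(2+160J\ln(p+1))/\Gamma\le1/32$. Markov's inequality gives the claim.

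(b) Choose a vertex in each node of $\mathcal T$ and join it to the vertex chosen in the parent. These links have total length at most $2\Theta$. Hence a walk of length at most $4\Theta$ visits all chosen vertices. Cut it into at most $8\Theta+1\le9\Theta$ pieces of length less than $1/2$, discarding the steps between pieces. Each piece is in $\mathbb M$, which proves the covering claim.

Fix a piece and $r=2^{-j}$ with $0\le j\le J$. Let $R$ be the set of vertices within distance $r$ of the piece. Let $k=\max(1,\lfloor1/(4r)\rfloor)$, so $k\ge1/(8r)$. Every $k$-subset of $R$ is in $\mathbb M$. This is trivial for $k=1$. For larger $k$, adding $k$ detours gives a walk of length less than $1/2+2rk\le1$.

If $|R|\ge k$, then $|R|/r\le8k|R|\le8W$. If $|R|<k$, then $|R|/r\le1/(4r^2)\le s^2\le W$, because $r\ge1/(2s)$.

The depth-$j$ nodes of $\mathcal T$ are disjoint, and each lies in the set $R$ of some piece. Their values $|Q|/\theta(Q)$ therefore sum to at most $\Gamma\cdot9\Theta\cdot8W$. There are at most $h$ depths. ∎

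**Lemma 7.** A flip makes $O(h\lambda(1+\sigma^2/\tau))$ expected queries. With probability at least $1-\delta/2$ over the samples, $\pi_v\le4z_v^2/\tau$ for all $v$, and $\pi(S)\ge1/4$ for every $S\in\mathbb M$ with $\|z_S\|^2\ge\tau$.

*Proof.* The expected cost is at most $\sum_i2^{-i}\lambda B_i$, which gives the first claim.

By Fact 2 and a union bound over at most $ph$ pairs $(v,i)$, with probability at least $1-\delta/2$ all estimates satisfy

$$|\hat z_{v,i}-z_v|\le\tfrac14\sqrt{2^{-i}\tau}.$$

Put $e_v=z_v^2/\tau$. On this event a flip succeeds if $2^{-i}\le e_v$, and it succeeds only if $2^{-i}\le4e_v$. Hence $\pi_v\le4e_v$. Also $\pi_v\ge\min(1,e_v/2)$ whenever $e_v\ge2^{-J-1}$.

The remaining vertices of $S$ contribute at most $s2^{-J-1}<1/2$ to $e(S)\ge1$. Therefore $\pi(S)\ge1/4$. ∎

### Proof of Theorem 2

The claims about the tree follow from Fact 1 and Lemma 6(a).

*Size.* The largest rank in $\mathcal F$ falls in every round, so there are at most $h$ rounds. At all times $\theta(\mathcal F)\le K^4/4+1\le K^4/2$.

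For $D\in\mathrm{Op}(Q)$, inequality (2) gives $\theta(D)<K^{1-\rho(Q)}|D|$. Nodes of equal depth are disjoint, so

$$\theta(\mathrm{Op}(Q))\le hK^{1-\rho(Q)}|Q|\le hK\theta(Q).$$

Let $\mathcal T$ be the union of the sets $\mathrm{Op}(Q)$ over the whole run. It is closed under taking ancestors, and $\theta(\mathcal T)\le h^2K^5/2\le K^7$. Lemma 6(b) gives $U\in\mathbb M_{\Lambda_0}$, whatever the outcomes of the tests.

*Cost.* Condition on the samples. Consider Test$(D)$, and write $\rho=\rho(D)$ and $b=b_{\rho-1}(D)$. Let $N$ be its number of calls. By Wald's identity, $b\,\mathbb EN$ is the expected number of successes, which is at most $3\lambda$. By Lemma 1(a), the expected number of flips is at most

$$3(1+K^\rho b)\,\mathbb EN\le12\lambda K^{\rho+3}+9\lambda K^\rho\le21\lambda K^4|D|/\theta(D).$$

Each tested node is a child of a node of $\mathcal T$ and is tested once. The children $D$ of a node $Q$ satisfy $\sum_D|D|/\theta(D)=2|Q|/\theta(Q)$. By Lemma 6(b), the run makes $\tilde O(W)$ expected flips.

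Each flip draws its batch size afresh, so Lemma 7 gives the query bound. The recursion has depth $O(h)$, and every call leads to at least one flip. Listing the children of $Q$ takes $O(|Q|)$ steps. The time bound follows. Only the first $\lambda B_{J+1}$ samples are used.

*Accuracy.* If $t(D)\ge K^{-3}$, a full-length test has at least $4\lambda$ expected successes. If $t(D)\le K^{-3}/2$, it has at most $2\lambda$. By Chernoff's bound, the test fails in the first case, or passes in the second, with probability at most $e^{-\lambda/8}$.

There are at most $ph$ nodes. So with probability at least $1-\delta$, no such error occurs and the conclusions of Lemma 7 hold. Assume this event. Failing nodes then have $t(D)<K^{-3}$, and by (2) passing nodes satisfy

$$m(D)=t(D)|D|K^{-\rho(D)}\ge\theta(D)/(2K^4).\tag{5}$$

Define $\Phi=\pi(U)+\sum_{Q\in\mathcal F}m(Q)$. Since the tree fits $S$, Lemma 1(b) gives the initial bound $\Phi\ge1/4-2/16=1/8$.

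For $Q\in\mathcal F$ and $k=\rho(Q)-1$, repeated use of (3) gives

$$m(Q)=\pi(\text{depth-$J$ singletons of }\mathrm{Op}(Q))+\sum_{D\in\mathrm{Ch}(Q)}m_k(D).$$

The first term moves into $\pi(U)$. By Lemma 1(c), a passing $D$ has $m(D)\ge m_k(D)$. By the same lemma, the failing $D$ contribute at most $K^{-5}K^{-\rho(Q)}|Q|\le K^{-5}\theta(Q)$ in total.

If all passing nodes are kept, $\Phi$ therefore falls by at most $K^{-5}K^4/2=1/(16h)$. If some are discarded, the new $\mathcal F$ has price at least $K^4/4$, and (5) gives $\Phi\ge1/8$.

After at most $h$ rounds, $\mathcal F$ is empty and $\pi(U)=\Phi\ge1/16$. Lemma 7 gives $\|z_U\|^2\ge\tau\pi(U)/4\ge\tau/64$. ∎

### Proof of Theorem 3

By Theorem 2, $A\in\mathbb M_\Lambda$ at all times. Let $S=\operatorname{supp}x^*$. With probability at least $1-\delta/2$, some tree fits $S$.

Consider an outer loop that starts with $F(\tilde x)-F^*\le\Delta$. We show that, as long as no subroutine has failed, $F(x)-F^*\le\Delta$ throughout the loop. Together with the stopping rule, this makes $\sigma_j^2$ a valid variance bound for the next call under either option. The probability that some subroutine fails is then at most $\delta/2$.

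Write $z=\nabla F(x)$. Since $x^*-x$ is supported on $A\cup S$, Assumption 1 gives

$$F(x)-F^*\le\frac{\|z_A\|^2+\|z_S\|^2}{2\alpha}.$$

If $F(x)-F^*\ge\Delta/4$, one of the two squared norms is at least $\tau$. In either case, $\|z_A\|^2\ge\tau/64$ after $A$ has been enlarged.

For the enlarged $A$, smoothness gives

$$F(x-\gamma/\beta)\le F(x)-\frac{\|z_A\|^2-\|\gamma-z_A\|^2}{2\beta}\le F(x)-\frac{\|z_A\|^2-\tau/128}{2\beta}.\tag{6}$$

Put $u=\tau/(256\beta)=\Delta/(1024\kappa)$. A step lowers $F$ by at least $u$ when the gap is at least $\Delta/4$, and it never raises $F$ by more than $u$. After $t$ steps the gap is thus at most $\max(\Delta-tu,\Delta/2)$. After $T$ steps it is at most $\Delta/2$, and after $\mathcal J$ outer loops it is at most $\varepsilon$.

It remains to justify an early return. Suppose that $F(x)>F^*$ after some step of the loop. Sum (6) over the steps so far and use $T\le513\kappa$. This gives

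$$\sum\|z_A\|^2\le2\beta\Delta+T\tau/128\le3.01\beta\Delta.$$

Since $\|\gamma\|^2\le2\|z_A\|^2+\tau/64$, we get $\sum\|\gamma\|^2\le8.1\beta\Delta$. Hence

$$\|x-\tilde x\|^2\le T\beta^{-2}\sum\|\gamma\|^2\le5000\Delta/\alpha.$$

So an early return occurs only when $F(x)\le F^*$.

For the work, note that $|A|\le\Lambda s$. Estimating each coordinate of $\gamma$ to squared error $\tau/(128|A|)$ costs $\tilde O(|A|^2(1+\sigma_j^2/\tau))$ in total. This also covers the charge of $O(|A|)$ for each sample touched by SampledHead. An outer loop therefore has expected work

$$\tilde O\big(\kappa(W+\kappa^2s^2)(1+\sigma_j^2/\tau)\big).$$

Substitute $\sigma_j^2$ and use $\Delta>\varepsilon$. Option II adds $O(np)$ work per outer loop. ∎

### Proof of Corollary 3.1

Let $(k,R)$ attain $W$. If $k\le2g$, then $W\le2gp$. Otherwise let $r\ge0$ be the largest integer with $k(2r+1)^D\le|R|$.

Greedy selection gives $k$ points of $R$ whose pairwise grid distances are at least $r+1\ge(|R|/k)^{1/D}/3$. A tree containing $u\ge2$ of them has at least $u(r+1)/2$ edges. These $k$ points form a member of $\mathbb M$, so

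$$s\ge(k-g)(r+1)/2\ge k(r+1)/4.$$

It follows that $W\le12^Ds^Dk^{2-D}$, which is $O(s^2)$ for $D\le2$. For $D\ge3$, take the geometric mean of this bound and $W\le kp$, with weights $\frac1{D-1}$ and $\frac{D-2}{D-1}$. The lower bound $W\ge\max(gp,s^2)$ always holds. ∎

## Appendix C. Lower Bounds

### Proof of Theorem 4

Take any pair $(k,R)$ admissible in Definition 2. Choose $k$ disjoint blocks in $R$, each of size $b=\lfloor|R|/k\rfloor$. Independently in each block, give $z$ one entry $\pm\mu$ with uniform position and sign, where $k\mu^2=40\varepsilon$. A new query at $v$ reveals an independent $N(z_v,\sigma^2)$ variable. Let $N$ be the expected number of distinct queries in $R$.

Round the output in each block to the nearest of the $2b$ candidates. A wrongly rounded block has squared error at least $\mu^2/2$. On success $\|x-z\|^2\le2\varepsilon$, so at most $k/10$ blocks are wrong. A uniformly random block is thus correct with probability at least $0.81$. By Markov's inequality, some fixed block is both correct and queried at most $N'=10N/k$ times, with probability at least $0.71$.

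Stop the algorithm before it exceeds $N'$ queries in that block. Let $P_0$ be the joint law of the transcript and the other blocks when this block of $z$ is zero. Let $P_{v,\pm}$ be the corresponding laws for the candidates, and let $N_v$ count the queries at $v$. The chain rule gives

$$\mathrm{KL}(P_0\|P_{v,\pm})=\mu^2\,\mathbb E_0N_v/(2\sigma^2).$$

By the Pinsker and Jensen inequalities,

$$0.71\le\frac1{2b}+\sqrt{\frac{\mu^2N'}{4\sigma^2b}}.$$

Hence $N=\Omega(kb\sigma^2/\mu^2)=\Omega(k|R|\sigma^2/\varepsilon)$, which proves the first claim.

For the second, take $R\in\mathbb M$ with $k=|R|=s$. Then $N=\Omega(s^2\sigma^2/\varepsilon)$. A whole gradient costs $p$ queries, of which only $s$ lie in $R$. ∎

### Proof of Theorem 5

In both constructions, $V$ consists of $s\ge10$ disjoint *gadgets*, and every support lies within one gadget. Some vertices are *marked*. We set $z_v=k^{-1/2}$ at marked vertices and $z_v=0$ elsewhere. One uniformly chosen special gadget is marked according to a law $P_1$. The others are marked independently according to a law $P_0$.

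**Lemma 8.** Suppose that:

1. With probability at least $0.9$, the special gadget contains a support with $\|z_S\|^2\ge1$, and no other gadget contains one with $\|z_S\|^2\ge c$.
2. Adaptively reading the marks of $n_0$ vertices of a gadget distinguishes $P_0$ from $P_1$ with advantage at most $0.1$.

Then every $c$-accurate algorithm needs $\Omega(ksn_0)$ expected queries on some input.

*Proof.* Let $\zeta_v^i=kz_v\chi_v^i$, where the $\chi^i_v$ are independent Bernoulli variables with mean $1/k$. These samples have mean $z$ and variance at most 1. Simulating a query requires reading a mark only when $\chi^i_v=1$.

Suppose the algorithm makes at most $N$ expected queries on each valid input. Stop the simulation before it exceeds $10N/k$ reads. By Markov's inequality and condition 1, it still names the special gadget with probability at least $0.9\cdot0.8=0.72$.

Let $E_i$ be the event that it names gadget $i$ or attempts more than $n_0$ reads there. If all gadgets have law $P_0$, the probabilities of these events sum to at most $1+10N/(kn_0)$. By condition 2, making gadget $i$ special raises the probability of $E_i$ by at most $0.1$. Thus

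$$0.72\le0.1+\frac{1+10N/(kn_0)}s,$$

which gives the claim. ∎

**Part (a).** Let $t=4j$, let $k$ be a large multiple of $t$, and put $s=k+2k/t$ and $C=s$. Choose a prime $q$ between $40sk^{j+1}$ and twice that number.

A gadget is the incidence graph of the points and affine hyperplanes of $\mathbb F_q^j$. It has $Y=q^j$ points and at most $2Y$ hyperplanes, so $p\le3sY$. If all subsets of $R$ of some size at least two are supports, then $R$ lies in one gadget. Hence $W=p$.

Under $P_0$, mark $k$ independent uniform points. Under $P_1$, mark $k/t$ independent tuples of $t$ points. Each tuple consists of the values, at $t$ distinct arguments, of a uniformly random polynomial map $\mathbb F_q\to\mathbb F_q^j$ of degree less than $j$. The points of a tuple are uniform and $j$-wise independent, and they lie on a common hyperplane.

*Condition 1.* Under $P_1$, the $k$ points are distinct except with probability $k^2/Y$. One hyperplane per tuple, and one linking each pair of consecutive tuples, connect them within $s$ vertices.

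Under $P_0$, any $j+1$ given points are affinely dependent with probability at most $2/q$. So, except with probability $2sk^{j+1}/q\le0.05$, no hyperplane in any ordinary gadget contains more than $j$ marked points. A connected set with $u\ge2$ marked points then contains at least $u/j$ hyperplanes. Therefore $u(1+1/j)\le s$, and

$$\frac uk\le1-\frac1{2j+2}<1-\frac1{4j}.$$

*Condition 2.* Put $\eta=n_0/Y$. Replace the tuples by independent points one tuple at a time, fixing all other randomness. Let each read also reveal which indices of the current tuple $(x_1,\dots,x_t)$ equal the point read.

A transcript is determined by the set $I$ of indices hit and the times of their hits. So there are at most $n_0^{i}$ transcripts for each $I$ of size $i$. The probability of a transcript is the probability that $x_I$ takes prescribed values and that all other $x_l$ avoid a prescribed set of at most $n_0$ points.

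Suppose $i<j$. Expand the avoidance condition by inclusion–exclusion, keeping the terms with fewer than $j-i$ further indices. By $j$-wise independence, these terms agree under both laws. By the Bonferroni inequalities, the remainder under either law is at most $2^tY^{-i}\eta^{j-i}$ in absolute value. The probabilities of all transcripts with $i<j$ thus differ by at most $2\cdot4^t\eta^j$ in total.

For independent points, the transcripts with $i\ge j$ have total probability at most $2^t\eta^j$. One replacement therefore changes the law of the transcript by at most $3\cdot4^t\eta^j$ in total variation.

There are fewer than $k$ replacements, so condition 2 holds for some $n_0=\Omega_j(Yk^{-1/j})$. Lemma 8 gives $\Omega_j(sYk^{1-1/j})=\Omega_j(p\,s^{1-1/j})$ queries.

**Part (b).** A gadget is $\mathbb F_s\times[q]$. Put $k=s$ and $n_0=\lfloor s/(q\log_2s)\rfloor$, and fix a map $\varphi:\mathbb F_s\to[q]$ with fibers of equal size. The supports are the subsets of the sets

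$$\{(a,\varphi(P(a))):a\in\mathbb F_s\},\qquad\deg P<n_0.$$

If all subsets of $R$ of some size at least two are supports, then $R$ lies in one gadget and has distinct first coordinates. Thus $|R|\le s$ in that case, and $W=p=s^2q$.

Under $P_1$, mark the set given by a uniformly random $P$. Under $P_0$, mark the graph of a uniformly random function $\mathbb F_s\to[q]$. The values of $P$ are $n_0$-wise independent, so condition 2 holds with advantage zero.

A random function agrees with a fixed $\varphi\circ P$ in at least $6s/q$ places with probability at most $(e/6)^{6s/q}\le2^{-6s/q}$. There are at most $2^{s/q}$ polynomials and $s$ gadgets. So condition 1 with $c=7/q$ fails with probability at most $s2^{-5s/q}\le0.1$. Lemma 8 gives $\Omega(s^2n_0)=\Omega(ps/(q^2\log s))$ queries. ∎
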